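\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=165mm,top=25mm,bottom=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{Optimal two-level choice designs for main effects and specified interactions: short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimality theorems of Manna (2015) for two-level choice designs are revisited using a product formula for the information matrix, whose proof takes one line. The theorems for the main effects, broader main effects and specified two factor interaction models follow at full strength, each in a few lines. The central theorem, on all the interactions of one specified factor, is shown to be false for $n\ge6$ factors. It is replaced by an exact result: a universally optimal design with $N$ choice sets of size four exists if and only if $2^{n-2}$ divides $N$. Its companions, for choice sets of size three and for several specified factors, are also corrected.
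\end{abstract}

\begin{keyword}
Choice designs \sep Universal optimality \sep Hadamard matrix \sep Specified interactions.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a discrete choice experiment, preferences are inferred from the options that respondents pick out of small sets. We consider options described by $n$ two-level factors and offered in $N$ choice sets of size $m$. The responses follow the multinomial logit model, and information is evaluated at equal attractiveness of the options.

A standard way to build such designs is to add generators to a starting design (\cite{BS03}; \cite{SB07}; \cite{Bush}). \cite{Manna} starts from Hadamard matrices and states eight optimality theorems, covering main effects alone and main effects together with specified interactions. His proofs split every choice set into pairs, count two kinds of pairs for any two effects, and match the counts case by case. We know of no other proof of this group of theorems. In related work, \cite{SCD} simplify the information matrix for main effects and obtain optimal paired designs. Specified two factor interactions are also the subject of \cite{CDS}, whose text we have not consulted.

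We replace the counting by one observation. When all the choice sets are translates of one set, each entry of the information matrix is a product of two numbers. One depends only on that set and the other only on the starting design. The ingredients are familiar. The covariance form of the logit information goes back to \cite{McF} and is used for design by \cite{HZ}. When the base set is a subgroup, the product formula expresses the classical aliasing and confounding rules for blocked factorials (see \cite{God}). The base sets and the Hadamard constructions below are Manna's or adaptations of his, and the trace bound is his Lemma 2.3. All that we need is proved here.

The central result of \cite{Manna}, his Theorem 4.1, \emph{cannot be proved as stated, because it is false}. It asserts that for $2^{\alpha-1}<n\le2^\alpha$, $\alpha\ge2$, some $2^\alpha$ choice sets of size four are optimal for the main effects and all the interactions involving the first factor. For $n=6$ there are $37$ such effects, whereas eight sets of size four give an information matrix of rank at most $24$. We prove his assertion wherever it is true, namely for $n=3,4,5$, and find all the possible values of $N$ for every $n$.

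Our theorems are numbered to match his. Theorems 3.1, 3.2, 4.3 and 4.4 contain his statements in full, while Theorems 4.1, 4.2, 4.5 and 4.6 replace false ones. Section 2 gives the product formula. Section 3 applies it to main effects and Section 4 to specified interactions. Section 5 is a short discussion.

\section{Notation and the information matrix}

A treatment is a vector $x\in\{1,-1\}^n$, and treatments are multiplied coordinatewise. A choice set consists of $m\ge2$ distinct treatments. A design is a list $d=(S_1,\ldots,S_N)$ of choice sets. A set may be repeated, as happens in Manna's constructions, and is then counted each time. A matrix of signs is identified with the list of its rows.

The factorial effect of a nonempty set $U$ of factors is the function $F_U(x)=\prod_{i\in U}x_i$. For a list $S$ of treatments, $\E_S$ denotes the average over $S$, and
\[
\Cov_S(\phi,\psi)=\E_S(\phi\psi)-\E_S(\phi)\E_S(\psi).
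\]
Two effects are \emph{orthogonal} on $S$ if $\E_S(F_UF_V)=0$, and \emph{uncorrelated} on $S$ if $\Cov_S(F_U,F_V)=0$.

Let $F$ be the set of the $Q$ effects in the model, and let $B$ be the $Q\times2^n$ matrix of their values. The information matrix is $C=2^{-n}B\Lambda B'$, where each choice set contributes $(mI-J)/(Nm^2)$ to its own rows and columns of $\Lambda$, and $J$ is the all-ones matrix (\cite{SB07}). Multiplying out, $M=2^nC$ has the entries
\begin{equation}\label{cov}
M_{UV}=\frac1N\sum_{p=1}^N\Cov_{S_p}(F_U,F_V).
\end{equation}

A design is \emph{connected} if $M$ is positive definite, and $\D_{N,n,m}$ is the class of connected designs. A covariance matrix on $m$ points has rank at most $m-1$, so every connected design satisfies
\begin{equation}\label{rank}
N(m-1)\ge Q.
\end{equation}
We keep Manna's definition of universal optimality, which follows \cite{Kiefer}. A design in $\D_{N,n,m}$ is \emph{optimal} if its information matrix is a multiple of $I$ and has the largest trace in the class.

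The variance of an effect on a choice set $S$ is $1-(\E_SF_U)^2$. It is therefore at most
\[
c_m=\begin{cases}1&\text{for $m$ even},\\ 1-1/m^2&\text{for $m$ odd},\end{cases}
\]
with equality exactly when the effect sums to $0$ or $\pm1$ over $S$. Call $S$ \emph{balanced} if this holds for every effect in $F$. By (\ref{cov}), no design has trace above $Qc_m$. Hence \emph{a design with $M=c_mI$ is optimal}, both for $F$ and for every subset of $F$.

Given a choice set $K$ and a list $R$ of $N$ treatments, let $d(R,K)$ be the design with the choice sets $aK=\{ax:x\in K\}$, $a\in R$.

\begin{lemma}\label{product}
For the design $d(R,K)$,
\begin{equation}\label{prod}
M_{UV}=\E_R(F_UF_V)\,\Cov_K(F_U,F_V).
\end{equation}
In particular, $M=c_mI$ if $K$ is balanced and any two distinct effects in $F$ are orthogonal on $R$ or uncorrelated on $K$.
\end{lemma}

\begin{proof}
Since $F_U(ax)=F_U(a)F_U(x)$, we have $\Cov_{aK}(F_U,F_V)=F_U(a)F_V(a)\Cov_K(F_U,F_V)$. Average over $a\in R$.
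\end{proof}

\section{Designs for the main effects and broader main effects models}

In this section $F=\{F_1,\ldots,F_n\}$. The broader model also includes the two factor interactions as nuisance parameters. Using the subscripts $1$ for main effects and $2$ for these interactions, its information matrix is $2^{-n}(M_{11}-M_{12}M_{22}^{-}M_{21})$. The subtracted matrix is nonnegative definite. So a design with $M_{11}=c_mI$ and $M_{12}=0$ is optimal under the broader model.

Let $-d$ be the design obtained by negating every treatment in $d$. Negation reverses the main effects and fixes the two factor interactions, so it fixes $M_{11}$ and changes the sign of $M_{12}$. Thus, if $d$ has $M_{11}=c_mI$, the doubled design $(d,-d)$ is optimal under the broader model, and so is $d$ itself when $-d=d$.

\begin{theorem}\label{t31}
Let $\nu\ge n$ be the order of a Hadamard matrix, and let $2\le m\le2^n$. Under the broader main effects model, there is an optimal design in $\D_{\nu,n,m}$ for even $m$, and in $\D_{2\nu,n,m}$ for odd $m$.
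\end{theorem}

\begin{proof}
Let $K$ consist of $\lfloor m/2\rfloor$ distinct pairs $\{g,-g\}$, and one further treatment if $m$ is odd. Let $R$ consist of $n$ columns of the Hadamard matrix. Then $K$ is balanced and the main effects are orthogonal on $R$, so $d=d(R,K)$ has $M_{11}=c_mI$. For even $m$ we have $-d=d$. For odd $m$, take $(d,-d)$.
\end{proof}

The bound $m\le2^n$ only says that $m$ distinct options exist. The pairs are arbitrary, so every admissible choice of Manna's generators is covered.

\begin{theorem}\label{t32}
Let $H$ and $L$ be Hadamard matrices of orders $\nu\ge2$ and $t$, and let $\nu-1\le n\le t(\nu-1)$. Under the broader main effects model, there is an optimal design in $\D_{2t,n,\nu}$.
\end{theorem}

\begin{proof}
Normalize the first column of $H$ to be all ones. Label the factors by distinct pairs $(i,j)$, $1\le i\le t$, $2\le j\le\nu$, using all the pairs with $i=1$. Give factor $(i,j)$ column $i$ of $L$ in $R$, and column $j$ of $H$ in $K$. Then $K$ has distinct rows and zero column sums. Factors with different $i$ are orthogonal on $R$, and factors with different $j$ are uncorrelated on $K$. So $d=d(R,K)$ has $M_{11}=I$, and we take $(d,-d)$.
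\end{proof}

Manna's Theorem 3.2 follows with $t=2^\alpha$. The undoubled designs give his two corollaries.

\begin{corollary}
Under the main effects model, the designs $d$ in these two proofs are optimal in $\D_{\nu,n,m}$ and $\D_{t,n,\nu}$ respectively.
\end{corollary}

\section{Designs for the main effects and specified interactions}

From now on, effects outside $F$ are taken to be zero. Divide the factors into the first $r\ge1$, which are the specified ones, and the remaining $l=n-r\ge1$. Let $e=(1,\ldots,1)$, and let $g$ be $-1$ on the first group and $1$ on the second. Put
\[
K_4=\{e,-e,g,-g\},\qquad K_3=\{e,-e,g\}.
\]
On $K_4$ the first group has a common level $u$ and the second a common level $v$, and $(u,v)$ takes all four values. Each effect therefore reduces on $K_4$ to $1$, $u$, $v$ or $uv$, which we call its \emph{type}. Every effect in the models below is a main effect or involves exactly one specified factor, so none has type $1$.

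\begin{lemma}\label{types}
Suppose that no effect in $F$ has type $1$.
\begin{enumerate}
\item[(a)] If distinct effects of the same type in $F$ are orthogonal on $R$, then $d(R,K_4)$ has $M=I$.
\item[(b)] If all distinct effects in $F$ are orthogonal on $R$, then $d(R,K_3)$ has $M=\frac89I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $u,v,uv$ sum to zero and are uncorrelated on $K_4$, and they sum to $\pm1$ on $K_3$. Apply Lemma \ref{product}.
\end{proof}

First take $r=1$, and let $F$ consist of the main effects and all the interactions involving factor $1$. Thus $Q=2^{n-1}+n-1$.

The following functions are needed only for the ``only if'' parts of the next two theorems. Call $(x_2,\ldots,x_n)$ the \emph{tail} of $x$. For a tail $\eta$, put
\[
\phi_\eta(x)=x_1\prod_{j=2}^n\frac{1+\eta_jx_j}{2},
\]
which equals $x_1$ if $x$ has tail $\eta$ and is zero otherwise. Expanding the product writes $\phi_\eta$ as a combination of effects involving factor $1$. The coefficient vectors of $\phi_\eta$ and $\phi_\zeta$ have inner product $4^{1-n}\prod_{j\ge2}(1+\eta_j\zeta_j)=2^{1-n}\delta_{\eta\zeta}$. So, by (\ref{cov}), any design with $M=cI$ satisfies
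\begin{equation}\label{tails}
\sum_p\Cov_{S_p}(\phi_\eta,\phi_\zeta)=cN2^{1-n}\delta_{\eta\zeta},
\qquad
\sum_p\Cov_{S_p}(\phi_\eta,F_2)=0.
\end{equation}

\begin{theorem}\label{t41}
Let $n\ge2$. The class $\D_{N,n,4}$ contains an optimal design for $F$ if and only if $2^{n-2}$ divides $N$.
\end{theorem}

\begin{proof}
\emph{If.} Let $R_0$ consist of the $2^{n-2}$ treatments with $x_1=x_2=1$. The product of two distinct effects of the same type involves a positive even number of the factors $2,\ldots,n$. It therefore involves some factor $j\ge3$, and so averages to zero on $R_0$. By Lemma \ref{types}(a), $d_0=d(R_0,K_4)$ has $M=I$. Take $N/2^{n-2}$ copies of $d_0$.

\emph{Only if.} Let an optimal design have $M=cI$, $c>0$. The variance of $\phi_\eta$ on a choice set is $0$, $3/16$ or $1/2$, according as the set has $0$, $1$ or $2$ options with tail $\eta$. By (\ref{tails}), these variances have the same positive total $cN2^{1-n}$ for every $\eta$.

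Suppose $N<2^{n-2}$. Some tail then occurs at most once among the $4N$ options. So the common total is $3/16$, and every tail occurs exactly once. For two tails $\eta,\zeta$ in the same set, the first sum in (\ref{tails}) is now $\pm1/16$, a contradiction.

Hence $N\ge2^{n-2}$. Adding copies of $K_4$ to $d_0$ gives a connected design with $N$ balanced sets. Optimality therefore forces $c=1$, and every effect in $F$ sums to zero on every set. So does $\phi_\eta$, which rules out the variance $3/16$. The total $N2^{1-n}$ is thus a multiple of $1/2$.
\end{proof}

\begin{theorem}\label{t42}
Let $n\ge2$ and $N\ge2^{n-1}$. The class $\D_{N,n,3}$ contains an optimal design for $F$ if and only if $2^n$ divides $N$.
\end{theorem}

\begin{proof}
\emph{If.} Apply Lemma \ref{types}(b), with $R$ made of $N/2^n$ copies of the complete factorial.

\emph{Only if.} Take the sets $aK_3$ and $-aK_3$ for $a\in R_0$, and add copies of $K_3$ to reach $N$ sets. These sets are balanced. A linear combination of the effects in $F$ that is constant on each of them is constant on each $aK_4$, and hence is zero because $d_0$ is connected. So this design is connected. An optimal design must therefore have $M=\frac89I$, and no effect in $F$ is constant on any of its sets.

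Consider one such set. Two of its options agree in factor $1$. Multiplying the set by one of them turns it into $\{e,y,z\}$ with $y_1=1$, and then $z_1=-1$. For $j\ge2$ we have $y_j=-1$, since otherwise $F_j$ or $F_{1j}$ is constant. For distinct $j,k\ge2$ we have $z_j=z_k$, since otherwise $F_{1jk}$ is constant. The original set thus has the form
\[
\{(1,-\eta),\ (-1,-\eta),\ (s,\eta)\},\qquad s=\pm1.
\]
On this set $\phi_\eta$ and $\phi_{-\eta}$ have variances $2/9$ and $2/3$, and their covariances with $F_2$ are $4s\eta_2/9$ and $0$.

Let $k_\eta$ be the number of sets of this form with a given $\eta$. The first identity in (\ref{tails}) gives $k_\eta+3k_{-\eta}=4N2^{1-n}$ for every $\eta$, so $k_\eta=N2^{1-n}$. The second says that the signs $s$ of these $k_\eta$ sets sum to zero. Hence $k_\eta$ is even.
\end{proof}

We can now decide exactly when Manna's Theorems 4.1 and 4.2 hold.

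\begin{corollary}\label{status}
Let $2^{\alpha-1}<n\le2^\alpha$ and $\alpha\ge2$. There is an optimal design for $F$ in $\D_{2^\alpha,n,4}$ exactly when $n\le5$, and in $\D_{2^{\alpha+1},n,3}$ exactly when $n=3$. For $n\ge6$ both classes are empty.
\end{corollary}

\begin{proof}
For $n=3,4,5$, apply Theorems \ref{t41} and \ref{t42}. For $n\ge6$ we have $\alpha\le n-3$. In both cases $N(m-1)\le4\cdot2^\alpha\le2^{n-1}<Q$, which violates (\ref{rank}).
\end{proof}

\begin{remark}
The errors lie in Case 2 of Manna's two proofs. For $m=4$, effects that coincide on $R$ are assumed to have different types. But there are $2^{n-2}$ effects of type $u$, and only $2^\alpha$ Hadamard columns for them to occupy. For $m=3$, the contributions of $d$ and $-d$ are assumed to cancel. They are in fact equal when the orders of the two effects have the same parity.
\end{remark}

\begin{exmp}
Let $n=4$, and write $0$ for the level $-1$. The design
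\[
d_0=\begin{array}{cccc}
(1111,&0000,&0111,&1000)\\
(1110,&0001,&0110,&1001)\\
(1101,&0010,&0101,&1010)\\
(1100,&0011,&0100,&1011)
\end{array}
\]
is optimal for all eleven effects in $F$. Up to the order of the sets, it is Manna's Example 4.1.
\end{exmp}

Next let $F^*=\{F_1,\ldots,F_n,F_{12},\ldots,F_{1n}\}$, still with $r=1$. Manna's statements for $F^*$ are correct, and the first extends from $n\le\nu$ to $n\le\nu+1$.

\begin{theorem}\label{t43}
If $\nu$ is the order of a Hadamard matrix and $2\le n\le\nu+1$, then $\D_{\nu,n,4}$ contains an optimal design for $F^*$.
\end{theorem}

\begin{proof}
Let $R$ be a column of ones followed by $n-1$ columns of the Hadamard matrix. Distinct effects of the same type have product $x_jx_k$ with $2\le j<k$. This averages to zero on $R$, so Lemma \ref{types}(a) applies.
\end{proof}

\begin{theorem}\label{t44}
If $\nu$ is the order of a Hadamard matrix and $2\le n\le\nu$, then $\D_{2\nu,n,3}$ contains an optimal design for $F^*$.
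\end{theorem}

\begin{proof}
Let $A$ consist of $n$ Hadamard columns, and let $R$ list the rows of $A$ and $-A$. The product of two distinct effects in $F^*$ involves one, two or three factors. It averages to zero on $R$, by the orthogonality of the columns for two factors and by the change of sign for one or three. Lemma \ref{types}(b) applies.
\end{proof}

Finally let $r$ be arbitrary. Let $F$ consist of the main effects and all $F_{\{h\}\cup W}$, where $h$ is in the first group and $W$ is a subset of the second. Now $Q=r2^l+l$. Manna's Theorems 4.5 and 4.6 again claim $2^\alpha$ sets of size four and $2^{\alpha+1}$ sets of size three. Both are false: for $r=2$ and $l=4$ there are $36$ effects, while the ranks are at most $24$ and $32$. The following statements hold instead.

\begin{theorem}\label{t45}
If $\nu\ge r$ is the order of a Hadamard matrix, then $\D_{\nu2^{l-1},n,4}$ contains an optimal design for $F$.
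\end{theorem}

\begin{proof}
Let $A$ consist of $r$ Hadamard columns. Let $R$ list all $(a,y)$ with $a$ a row of $A$, $y\in\{1,-1\}^l$ and $y_1=1$. The product of two distinct effects of the same type involves an even number of the $y_j$. So it involves some $y_j$ with $j\ge2$, or it equals $a_ha_k$ with $h\ne k$. Either way it averages to zero on $R$, and Lemma \ref{types}(a) applies.
\end{proof}

\begin{theorem}\label{t46}
If $\nu>r$ is the order of a Hadamard matrix, then $\D_{\nu2^l,n,3}$ contains an optimal design for $F$.
\end{theorem}

\begin{proof}
Let $A$ consist of $r$ nonconstant columns of a normalized Hadamard matrix. Let $R$ list all $(a,y)$ with $a$ a row of $A$ and $y\in\{1,-1\}^l$. The product of two distinct effects involves some $y_j$, or equals $a_h$, or equals $a_ha_k$ with $h\ne k$. Each of these averages to zero on $R$, and Lemma \ref{types}(b) applies.
\end{proof}

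\begin{remark}
These two theorems cover every case in which Manna's constructions are optimal. His designs have the form $d(R,K_4)$ or $d(R,K_3)$, with $N$ a power of two. In the first case, (\ref{prod}) shows that $M$ is diagonal only if the $r2^{l-1}$ effects of type $u$ are orthogonal on $R$, so $N\ge r2^{l-1}$. In the second, every covariance on $K_3$ is $8/9$ or $\pm4/9$, so all $Q$ effects must be orthogonal on $R$, and $N>r2^l$. We may then take $\nu=N/2^{l-1}$ or $\nu=N/2^l$ respectively.
\end{remark}

\begin{table}[ht]
\centering
\caption{Numbers of choice sets for the main effects and all the interactions of one factor.}
\label{tab}
\begin{tabular}{|l|cccccc|}
\hline
Number of factors $n$&3&4&5&6&7&8\\
Number of effects $Q$&6&11&20&37&70&135\\
\hline
$m=4$, claimed by Manna&4&4&8&8&8&8\\
$m=4$, least $N$ in Theorem \ref{t41}&2&4&8&16&32&64\\
\hline
$m=3$, claimed by Manna&8&8&16&16&16&16\\
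$m=3$, least $N$ in Theorem \ref{t42}&8&16&32&64&128&256\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Every construction above is verified from the identity (\ref{prod}). The base set $K$ makes the diagonal of $M$ as large as possible, and the starting design $R$ removes the correlations that $K$ leaves. No counting of component pairs or recursion is needed. The only longer arguments are the two necessity proofs, which have no counterpart in \cite{Manna}.

Small optimal designs are indeed available for main effects and for the two factor interactions of one specified factor. When all its higher order interactions are included, exponential growth in $n$ is unavoidable (Table \ref{tab}). For several specified factors we have not determined the least possible $N$. However, taking $\nu$ to be the least admissible power of two gives $N<Q$ in Theorem \ref{t45} and $N<2Q$ in Theorem \ref{t46}. By (\ref{rank}), these sizes are within factors of three and four, respectively, of the smallest connected design.

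\end{document}
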